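# The Cost of Derandomization by Optimization: A Sharp Threshold in the Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsikouras et al. (2025) remove the randomness from a Gaussian sampler by minimizing $\mathbb E\,g(Wx+b)+\lambda\|W\|_F^2$. Every second-order stationary point has $W=0$, however small $\lambda$ is, whereas earlier work needed a strong regularizer. We determine what weak regularization costs. For $L$-smooth $g$ on $\mathbb R^d$ and fixed $\lambda>L/2$, gradient descent makes $W$ small in $O(\log d)$ steps. We prove that for every fixed $\lambda<L/2$, any deterministic method needs $\Omega(d/\log d)$ rounds to remove the randomness without raising the objective. This holds even if each round evaluates polynomially many exact derivatives of any order, and it is tight. We also find the leading constant. With $s$ random bits and $T$ rounds of $N=d^{\omega(1)}$ queries of inverse-polynomial accuracy, derandomizing all $L$-smooth functions becomes possible at
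$$s+T\log_2N=(1+o(1))\,\frac d2\log_2\frac{L+2\lambda}{4\lambda}.$$
The same construction shows that deterministic training can need $\Omega(d/\log d)$ steps to reach even an approximately low-rank first layer.

## 1 Introduction

Many randomized algorithms draw $x\sim\mathcal N(0,I_d)$ and pay a cost $g(x)$ that is small on average. The method of conditional expectations makes them deterministic by fixing one coordinate at a time (Raghavan, 1988; Mahajan & Ramesh, 1999). This takes $d$ sequential steps.

Tsikouras et al. (2025), building on Tsikouras et al. (2024), propose to move all coordinates at once. They minimize
$$f(W,b)=\mathbb E_x[g(Wx+b)]+\lambda\|W\|_F^2 \tag{1}$$
and prove that every second-order stationary point (SOSP) has $W=0$. A descent method that travels from the original sampler $(I,0)$ to an SOSP therefore finds a point $\hat b$ with
$$g(\hat b)\le f(I,0)=\mathbb E\,g(x)+\lambda d. \tag{2}$$
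Their lemma also explains why the first layer of a neural network (NN) discards irrelevant directions. Mousavi-Hosseini et al. (2023) had shown this for a strong regularizer, and the lemma allows any $\lambda>0$. The iteration bounds stated in Theorems 4.2 and 5.2 of Tsikouras et al. (2025) are polylogarithmic in the dimension, but they concern perturbed gradient descent (PGD), which is itself randomized. This leads to our question:

> *How quickly can optimization remove randomness when the regularizer is weak?*

**Importance of the threshold $L/2$.** Take $g(y)=-\frac L2\|y\|^2$, so that $f(W,b)=(\lambda-\frac L2)\|W\|_F^2-\frac L2\|b\|^2$. If $\lambda>L/2$, shrinking $W$ lowers $f$. If $\lambda<L/2$, shrinking $W$ has a price, and the bias must pay it by moving a distance of order $\sqrt d$. In this example every direction works. But $g$ can be raised in exponentially many directions with little effect on its Gaussian mean, so in general the algorithm must find a safe direction. We show that it can narrow down this choice by only $O(\log d)$ bits per round.

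**Discussion on the oracle.** Standard lower bounds hide part of a function far from the points queried. That is not available here. When $W$ is invertible, $f$ is analytic and each of its values depends on $g$ everywhere. We allow exact real answers, so even an exponentially small change can be detected. Our adversary must change $g$ by $\Theta(d)$ while preserving smoothness and every earlier answer.

**Summary of our contributions.** Our main result is a lower bound for all deterministic algorithms, whether or not they look for an SOSP.

**Informal version of Theorems 3.1 and 3.2.** *For fixed $\lambda<L/2$, achieving (2) deterministically takes $\Theta(d/\log d)$ rounds of polynomially many queries. For $\lambda\ge L/2$ it takes none.*

**Structure discovery in NNs.** Below the threshold, no deterministic descent method can guarantee a nearly low-rank first layer in $o(d/\log d)$ steps. Hessian descent, the deterministic algorithm of Tsikouras et al., is optimal up to a logarithmic factor for costs of size $O(d)$.

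**Our results in other regimes.** A randomized optimizer that runs for $o(d/\log d)$ rounds saves only $o(d)$ random bits over one that never queries $f$. For constant additive error in (2), the deterministic round complexity is $\Theta(d)$, so fixing one coordinate at a time is optimal up to a constant factor.

## 2 Notation and preliminaries

**Notation.** Logarithms are to base 2. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. In (1), $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. The letter $C$ denotes a sufficiently large absolute constant.

**Definition 2.1.** The class $\mathcal G(L,K)$ consists of the bounded $C^\infty$ functions $g:\mathbb R^d\to\mathbb R$, with every derivative bounded, whose gradient is $L$-Lipschitz ($g$ is *$L$-smooth*) and whose Hessian is $K$-Lipschitz. We put $\mathcal G(L,\infty)=\bigcup_K\mathcal G(L,K)$.

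These functions satisfy the smoothness assumption of Tsikouras et al. (2025).

**Definition 2.2 (Algorithms).** A *query* asks for $f$, or one of its partial derivatives, at a point $(W,b)$. An *$(s,T,N)$-algorithm* draws $s$ fair bits and then makes $T$ adaptive rounds of at most $N$ queries each. It knows $d,L,K,\lambda$, and its computation is unrestricted. It is *deterministic* if $s=0$. It *derandomizes* a class if its output $\hat b$ satisfies (2), on average over the $s$ bits, for every $g$ in the class.

**Definition 2.3 (Oracles).** The *exact oracle* answers queries of every order without error. A *$\tau$-accurate oracle* answers queries of order at most two, with arbitrary errors of size at most $\tau L$.

An iteration that computes the full gradient and Hessian of $f$ is one round with $N=O(d^4)$.

For $0<\lambda<L/2$, define the positive rates
$$R_K=\frac12\log\left(1+\frac{L-2\lambda}{4\lambda+2L^3/K^2}\right),\qquad R_\infty=\frac12\log\frac{L+2\lambda}{4\lambda}.$$

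## 3 Main contribution: the cost of derandomization

**Theorem 3.1 (Lower bound).** *Let $d\ge C$, $0<K<\infty$ and $0<\lambda<L/2$. A deterministic algorithm that derandomizes $\mathcal G(L,K)$ with the exact oracle satisfies*
$$T\,\log\!\big(2Nd^4(1+K^2/L^2)\big)\ \ge\ dR_K-Cd^{2/3}.$$

**Proof sketch.** To a finite set $B$ we attach a smooth function with a hill at each point of $B$. Unless $|B|$ is at least about $2^{dR_K}$, every point of $B$ violates (2). The adversary aims to add the algorithm's output to $B$ at the very end.

Before answering a round, it greedily adds hills until no much smaller batch of hills can noticeably affect the queries so far. The small effect of later hills is then cancelled exactly, using the Hahn–Banach theorem. The batch size shrinks by a factor $Q=N\operatorname{poly}(d,K/L)$ per round, so $Q^T$ hills suffice. Appendix B gives the details. ∎

**Theorem 3.2 (Upper bound).** *Fix $0<\lambda<L/2$ and $\varepsilon>0$. There are $N_0,d_0,\tau_0>0$ such that, if $N\ge N_0$, $d\ge d_0$ and*
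$$s+T\log N\ge(1+\varepsilon)\,dR_\infty,$$
*then some $(s,T,N)$-algorithm derandomizes $\mathcal G(L,\infty)$ using only $\tau_0$-accurate values of $f$.*

**Proof sketch.** We apply the method of conditional expectations to blocks of constant size, choosing each block from a fixed codebook. The codebook is a random Gaussian code, dilated by a specific factor, and Stein's lemma bounds its error for all $L$-smooth functions at once. Appendix C gives the details. ∎

**Corollary 3.3.** *Fix $0<\lambda<L/2$, and let $T^*$ be the least number of rounds needed to derandomize $\mathcal G(L,K)$ deterministically with the exact oracle.*

*(a) If $K\in(0,\infty]$ is fixed and $d\le N\le\operatorname{poly}(d)$, then $T^*=\Theta(d/\log d)$.*

*(b) If $K=\infty$ and $\log d\ll\log N\ll d$, then $T^*=(1+o(1))\,dR_\infty/\log N$.*

**Proof.** Combine the two theorems. For $K=\infty$, apply Theorem 3.1 to the subclass $\mathcal G(L,dL)$. ∎

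**Remark 3.4.** Quantizing a Gaussian to mean squared error $2\lambda/L$ per coordinate takes $\frac12\log\frac{L}{2\lambda}$ bits per coordinate (Shannon, 1959). The rate $R_\infty$ is strictly smaller. Our codebook gains by using both sides of the bound $-LI\preceq\nabla^2g\preceq LI$.

## 4 Structure discovery in neural networks

Consider a teacher with constant labels, as in the introductory example of Tsikouras et al. (2025). Its principal subspace is $\{0\}$, so the whole first layer $W$ is irrelevant. Let $g$ be the loss composed with the remaining layers, which we hold fixed. Then (1) is the regularized risk.

### 4.1 Strong regularization

The following observation is the contraction argument of Mousavi-Hosseini et al. (2023) in our notation.

**Proposition 4.1.** *Let $g\in\mathcal G(L,\infty)$. If $\lambda\ge L/2$, then $\hat b=0$ satisfies (2). If $\lambda>L/2$, a gradient step of size $1/(L+2\lambda)$ does not increase $f$ and multiplies $\|W\|_F$ by at most $2L/(L+2\lambda)<1$.*

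**Proof.** Taylor's theorem gives $\mathbb E g(x)\ge g(0)-Ld/2$. The function $f$ is $(L+2\lambda)$-smooth, so the step is a descent step. By Stein's lemma, $\nabla_Wf=(\mathbb E\nabla^2g(Wx+b)+2\lambda I)W$, and the matrix in parentheses has spectrum in $[2\lambda-L,2\lambda+L]$. ∎

### 4.2 Weak regularization

**Theorem 4.2.** *Fix $L$, $K<\infty$ and $0<\lambda<L/2$. There is $c>0$ such that the following holds for all large $d$. Let a deterministic algorithm use the exact oracle, satisfy $T\log(Nd)\le cd$, and output $(W,b)$. Then there is $g\in\mathcal G(L,K)$ with $\|g\|_\infty=O(d)$ on which*
$$f(W,b)\ge f(I,0)+cd\qquad\text{or}\qquad\min_{\operatorname{rank}W'\le cd}\|W-W'\|_F^2>cd.$$

**Proof.** See Appendix D. ∎

A descent method started at $(I,0)$ must fall under the second alternative. Its first layer is still far from low rank after $\Omega(d/\log d)$ iterations, although every SOSP has $W=0$.

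This is tight up to the logarithm. The function $f$ is $(L+2\lambda)$-smooth and its Hessian is $O(K)$-Lipschitz. At any point that is not an approximate SOSP of a given fixed accuracy, a gradient or negative-curvature step lowers $f$ by a constant. When $\|g\|_\infty=O(d)$, Hessian descent therefore stops after $O(d)$ steps. Lemma 3.1 of Tsikouras et al. (2025) then makes $\|W\|_F$ an arbitrarily small constant.

Theorem 4.2 does not apply to PGD. However, the PGD bound of Jin et al. (2017) is proportional to the initial gap $f(W_0,b_0)-\inf f$. The polylogarithmic bounds of Tsikouras et al. do not display this factor, and at $(I,0)$ it is at least $\lambda d$.

## 5 Other applications

### 5.1 Random bits

A randomized optimizer would still be useful for derandomization if it consumed few random bits. The next result shows that such an optimizer cannot be fast.

**Theorem 5.1.** *Let $d,K,\lambda$ be as in Theorem 3.1 and $0<\tau\le1$. An $(s,T,N)$-algorithm that derandomizes $\mathcal G(L,K)$ with every $\tau$-accurate oracle satisfies*
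$$s+T\log\!\big(3Nd^4(K/L+L/K)^4/\tau\big)\ \ge\ dR_K-Cd^{2/3}.$$

**Proof.** See Appendix E.1. ∎

Take $K=dL$ and inverse-polynomial $\tau$. Together with Theorem 3.2, this gives the formula in the abstract. It also shows that $o(d/\log d)$ rounds of polynomially many queries require $(1-o(1))dR_\infty$ random bits on $\mathcal G(L,\infty)$. By Theorem 3.2, $(1+o(1))dR_\infty$ bits suffice with no queries at all.

### 5.2 Constant additive error

To lose only $\varepsilon$ in (2), one must take $\lambda=\varepsilon/d$. The logarithmic saving then disappears.

**Theorem 5.2.** *Fix $L,K,\varepsilon\in(0,\infty)$ and an integer $a\ge1$. Let $\lambda=\varepsilon/d$ and $N=d^a$. For all large $d$,*
$$\frac d{3a+15}\le T^*\le\Big\lceil\frac d{3a-1}\Big\rceil .$$

**Proof.** See Appendix E.2. ∎

## 6 Conclusion

The derandomization lemma holds for every positive regularizer, but the cost of using it jumps at $\lambda=L/2$. Below this value, no method based on (1) beats block conditional expectations by more than a constant factor in rounds.

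Our results have limitations. They treat $g$ as a black box, so they do not rule out faster algorithms for explicit objectives such as MAXCUT, or for particular architectures. The leading constant is determined only for $K=\infty$ and, as a count of rounds, for superpolynomial $N$. We do not know whether Theorem 5.1 holds for the exact oracle.

## A Related work

**Deterministic search.** Karp et al. (1988) proved round lower bounds for parallel search with oracles. The result closest in form to Theorem 3.1 is due to Assadi et al. (2021). Finding a nonzero entry of a nonnegative vector of length $M$ in $T$ deterministic rounds takes $M^{1/T}-1$ linear queries in some round. Chakrabarti & Stoeckl (2021) study a Boolean version. In those problems there is no smoothness constraint and no error margin. Ours has both, and they produce the threshold and the rate.

**Nonconvex optimization.** Carmon et al. (2020) and Zhou et al. (2025) bound the sequential and parallel complexity of finding stationary points. Dragomir et al. (2026) show that deterministic methods using Hessian–vector products can need $\Omega(d)$ calls to leave a saddle. These bounds use pointwise oracles. Our oracle integrates $g$ over all of space, and our task does not require stationarity.

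**Techniques.** Our hills use the regularization of Lasry & Lions (1986) and the sphere-covering bound of rate-distortion theory. Lemma B.3 is an energy-increment argument, as in Frieze & Kannan (1999). Lemma B.4 uses Auerbach bases, as does $\ell_1$ sampling (Dasgupta et al., 2009). Lemma C.1 combines soft covering (Wyner, 1975; Cuff, 2013) with the three-point inequality used by Bołbotowski & Bouchitté (2024) to study Zolotarev's second-order metric.

## B Proof of the lower bound

Dividing $g,K,\lambda$ by $L$, we assume $L=1$ in Appendices B through E.1.

### B.1 The hard functions

Set
$$\sigma=\frac1K,\qquad H=(1+\sigma^2)d,\qquad\eta=\frac{\sigma^2}d,\qquad\beta=\frac1{1+3/d},\qquad\delta=d^{-1/3},$$
and assume $d\ge1728$, so that $6\delta\le\frac12$. For a finite set $B\subset\mathbb R^d$, define
$$u_B(w)=-\min\big\{H,\tfrac14\operatorname{dist}(w,B)^2\big\},\qquad z_B(y)=\min_w\big\{u_B(w)+\tfrac12\|y-w\|^2\big\},$$
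with $u_\emptyset=-H$. For $M\ge1$, put $D_M=(1-6\delta)M^{-2/d}$.

**Lemma B.1.**

1. *$-H\le z_B\le z_{B'}\le0$ whenever $B\subseteq B'$.*
2. *$z_B(y)\ge-\frac12\|y-c\|^2$ for every $c\in B$.*
3. *The distributional Hessian of $z_B$ lies between $-I$ and $I$.*
4. *If $|B|\le M$, then $\mathbb E\,z_B(\sqrt{1+\sigma^2}\,x)\le-\frac H2\cdot\frac{D_M}{2-D_M}$.*

**Proof.** Part 1 follows from the same inequalities for $u_B$. For part 2, use $u_B(w)\ge-\frac14\|w-c\|^2$. The resulting quadratic in $w$ is minimized at $w-c=2(y-c)$.

For part 3, $z_B(y)-\frac12\|y\|^2$ is a minimum of affine functions, so it is concave. Also
$$z_B(y)+\tfrac12\|y\|^2=\min_w\Big\{\big[u_B(w)+\tfrac14\|w\|^2\big]+\|y-w/2\|^2\Big\}.$$
The bracket is a maximum of convex functions. The minimand is thus jointly convex in $(y,w)$, and its minimum over $w$ is convex.

For part 4, let $D_0=e^{-2\delta}M^{-2/d}$. A ball of radius $\sqrt{D_0d}$ has volume at most $(2\pi eD_0)^{d/2}$. On the region $\|x\|^2\ge(1-\delta)d$, the standard Gaussian density is at most $(2\pi)^{-d/2}e^{-(1-\delta)d/2}$. Within that region, any $M$ such balls therefore have Gaussian mass at most
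$$M(e^\delta D_0)^{d/2}=e^{-\delta d/2}\le2\delta.$$
The complement of the region has mass at most $2/(\delta^2d)=2\delta$ by Chebyshev's inequality. So $x$ is at squared distance at least $D_0d$ from any given $M$ points with probability at least $1-4\delta$.

Let $y=\sqrt{1+\sigma^2}\,x$ and $t\in[0,1]$, and take $w=(1+t)y$ in the definition of $z_B(y)$. Apply the last estimate to $B/((1+t)\sqrt{1+\sigma^2})$. With probability at least $1-4\delta$ we get $u_B(w)\le-\frac14(1+t)^2D_0H$; the truncation at $H$ is harmless because $\frac14(1+t)^2D_0\le1$. Since $u_B\le0$ and $(1-4\delta)D_0\ge D_M$,
$$\mathbb E z_B(y)\le H\big(\tfrac12t^2-\tfrac14(1+t)^2D_M\big).$$
Choose $t=D_M/(2-D_M)$. ∎

For a measurable $\psi$ with $\|\psi\|_\infty\le\eta$, our hard function is
$$g_{B,\psi}=\beta\,\varphi_\sigma*(z_B-\psi).$$
We use the standard bound, for unit vectors $v_1,\dots,v_j$,
$$\|\partial_{v_1}\cdots\partial_{v_j}\varphi_\sigma\|_{L^1}\le\sqrt{j!}\,\sigma^{-j}. \tag{3}$$
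It follows from Cauchy–Schwarz, since this derivative is $\sigma^{-j}\varphi_\sigma$ times a Hermite polynomial of second moment at most $j!$.

**Lemma B.2.** *Let $|B|\le M$ and $g=g_{B,\psi}$. Then $g\in\mathcal G(1,K)$, $-H-\eta\le g\le\eta$, and*
$$g(y)/\beta\ge-\min\{H,\tfrac12\operatorname{dist}(y,B)^2\}-\tfrac12\sigma^2d-\|\psi\|_\infty, \tag{4}$$
$$\mathbb E g(x)/\beta\le-\frac H2\cdot\frac{D_M}{2-D_M}+\eta. \tag{5}$$
*Moreover,*
$$f(I,0)\ge-\beta\big(\tfrac12\sigma^2d+\eta\big)\quad\Longrightarrow\quad\log M\ge dR_K-Cd^{2/3}. \tag{6}$$

**Proof.** By Lemma B.1(3), the second derivative of $\varphi_\sigma*z_B$ has norm at most $1$. Placing one more derivative on the kernel bounds its third derivative by $1/\sigma=K$. By (3), the second and third derivatives of $\varphi_\sigma*\psi$ have norms at most $\sqrt2/d$ and $\sqrt6K/d$. The factor $\beta$ absorbs these terms, and (3) bounds all other derivatives. The range of $g$, (4) and (5) follow from parts 1, 2 and 4 of Lemma B.1.

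For (6), combine its hypothesis with (5) and $f(I,0)=\mathbb Eg(x)+\lambda d$:
$$(1+\sigma^2)\frac{D_M}{2-D_M}\le\frac{2\lambda}\beta+\sigma^2+\frac{4\eta}d\le\frac{2\lambda+\sigma^2}\beta.$$
Put $\kappa=(2\lambda+\sigma^2)/(1+\sigma^2)$. Solving for $D_M$ gives
$$D_M\le\frac{2\kappa/\beta}{1+\kappa/\beta}\le\frac1\beta\cdot\frac{2\kappa}{1+\kappa}=\frac{2^{-2R_K}}\beta.$$
Hence $\log M\ge dR_K-\frac d2\log\frac{1+3/d}{1-6\delta}\ge dR_K-Cd^{2/3}$. ∎

### B.2 Preserving earlier answers

Let $g=\beta\,\varphi_\sigma*h$ with $h$ bounded. Apart from a known term due to the regularizer, a query of order $j$ returns $\mathbb E[p(x)\,\partial g(Wx+b)]$. Here $p$ is a monomial of degree at most $j$, and $\partial$ is a partial derivative of order $j$. By Fubini's theorem, this equals $\int hq$, where
$$q(y)=\beta\,\mathbb E\big[p(x)\,(\partial\varphi_\sigma)(Wx+b-y)\big],\qquad\|q\|_{L^1}\le\mathbb E|p(x)|\,\sqrt{j!}\,\sigma^{-j}. \tag{7}$$
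We call $q$ the *kernel* of the query. It does not depend on $h$. We omit the known term from now on.

**Lemma B.3 (Saturation).** *Let $B$ be finite, let $\mu\ge0$ satisfy $\int\mu\le1$, and let $m,Q\ge1$ be integers. There is $B'\supseteq B$ with $|B'\setminus B|\le(Q-1)m$ such that*
$$\int|z_{B'\cup A}-z_{B'}|\,\mu\le H/Q\qquad\text{whenever }|A|\le m.$$

**Proof.** While some set of at most $m$ points raises $\int z_B\,\mu$ by more than $H/Q$, add it to $B$. The integral stays in $[-H,0]$, so this happens at most $Q-1$ times. At termination, the monotonicity in Lemma B.1(1) lets us insert the absolute value. ∎

**Lemma B.4 (Exact repair).** *Let $V\subset L^1(\mathbb R^d)$ be a subspace of dimension $n<\infty$. There is a probability density $\mu_V$ with the following property. For every bounded measurable $h$, some $\psi$ satisfies*
$$\|\psi\|_\infty\le n\int|h|\,\mu_V\qquad\text{and}\qquad\int(h-\psi)v=0\quad\text{for all }v\in V.$$

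**Proof.** The case $n=0$ is trivial. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $v_1,\dots,v_n$ be such a basis of $V$, and put $\mu_V=\frac1n\sum_i|v_i|$. Then $|v|\le n\|v\|_{L^1}\mu_V$ for every $v\in V$. So the functional $v\mapsto\int hv$ has norm at most $n\int|h|\mu_V$ on $V$. By Hahn–Banach it extends to $L^1$ with the same norm, and the extension is represented by some $\psi\in L^\infty$. ∎

### B.3 The adversary

**Lemma B.5.** *Let a deterministic algorithm make $T\le d$ rounds of at most $N$ exact queries and output a set $A$ of at most $m$ points. Put $Q=\lceil Nd^4(1+K^2)\rceil$. There are $B$ and $\psi$, with $|B|\le mQ^T$ and $\|\psi\|_\infty\le\eta$, such that the output on $g_{B,\psi}$ is contained in $B$.*

**Proof.** Let $m_t=mQ^{T-t}$, $B_0=\emptyset$, $\psi_0=0$ and $V_0=\{0\}$. We write $h_t=z_{B_t}-\psi_t$. In round $t=1,\dots,T$, the queries are determined by our earlier answers, and we proceed as follows.

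1. Let $V_t$ be the span of the kernels from rounds $1,\dots,t$.
2. Obtain $B_t$ from $B_{t-1}$ by Lemma B.3, with density $\mu_{V_t}$ and parameters $m_t,Q$. Thus $|B_t\setminus B_{t-1}|\le m_{t-1}-m_t$.
3. Apply Lemma B.4 to $V_{t-1}$ and $z_{B_t}-z_{B_{t-1}}$, and add the resulting correction to $\psi_{t-1}$ to obtain $\psi_t$. Thus $h_t-h_{t-1}$ annihilates $V_{t-1}$.
4. Answer each query of kernel $q$ with $\int h_tq$.

When the algorithm outputs $A$, set $B_{T+1}=B_T\cup A$ and perform step 3 once more with $t=T+1$. Let $B=B_{T+1}$ and $\psi=\psi_{T+1}$.

*Size.* Telescoping gives $|B\setminus B_t|\le m_t$ for $0\le t\le T$. In particular, $|B|\le mQ^T$.

*Corrections.* The first correction is zero. For $1\le t\le T$, we have $|B_{t+1}\setminus B_t|\le m_t$, so step 2 gives $\int|z_{B_{t+1}}-z_{B_t}|\mu_{V_t}\le H/Q$. Since $\dim V_t\le NT$ and $H/\eta=d^2(1+K^2)$,
$$\|\psi\|_\infty\le T\cdot NT\cdot H/Q\le\eta.$$

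*Consistency.* The spaces $V_t$ increase, so $h_{T+1}-h_t$ annihilates $V_t$. Every answer we gave is therefore the exact answer for $g_{B,\psi}$. On that function the algorithm outputs $A\subseteq B$. ∎

**Proof of Theorem 3.1.** If $T>d$, the claim follows from $R_K\le\frac12\log(1+K^2)$. Otherwise apply Lemma B.5 with $A=\{\hat b\}$ and $m=1$. By (2) and (4),
$$f(I,0)\ge g(\hat b)\ge-\beta\big(\tfrac12\sigma^2d+\eta\big).$$
Now (6) with $M=Q^T$ gives $T\log Q\ge dR_K-Cd^{2/3}$, and $Q\le2Nd^4(1+K^2)$. ∎

## C Proof of the upper bound

### C.1 The codebook

**Lemma C.1.** *Fix $D\in(0,1)$ and $\varepsilon>0$, and let $R=\frac12\log(1/D)$. For all large $k$, there is a list $\mathcal C$ of $2^\ell$ points in $\mathbb R^k$, with $\ell=\lfloor k(R+\varepsilon)\rfloor$, such that every $1$-smooth $G\in C^2(\mathbb R^k)$ satisfies*
$$2^{-\ell}\sum_{b\in\mathcal C}G(b)\le\int G\varphi_1+\frac k2\Big(\frac D{2-D}+\varepsilon\Big).$$

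**Proof.** Let $\alpha=1/(2-D)$ and $M=2^{\ell-1}$. The list will consist of the points $\pm2\alpha c_1,\dots,\pm2\alpha c_M$. It is symmetric, so we may replace $G$ by its even part and subtract a constant. Then $G(0)=0$ and $\nabla G(0)=0$.

*Step 1: one codeword.* For any points $b,u,y$, bound $G(y)$ from below by its expansion at $b$ and from above by its expansion at $u$. This gives
$$G(b)\le G(u)+\nabla G(u)\cdot(y-u)-\nabla G(b)\cdot(y-b)+\tfrac12\|y-u\|^2+\tfrac12\|y-b\|^2.$$
Fix $c$, let $\xi\sim\mathcal N(0,I_k)$, and take $b=2\alpha c$, $u=c+\sqrt D\,\xi$ and $y=\alpha(c+u)$. Then
$$y-b=\alpha\sqrt D\,\xi,\qquad y-u=\alpha\big(Du-\sqrt D\,\xi\big)=\alpha\big(Dc-(1-D)\sqrt D\,\xi\big).$$
The term containing $\nabla G(b)$ has mean zero. Stein's lemma gives $\mathbb E[\xi\cdot\nabla G(u)]=\sqrt D\,\mathbb E\Delta G(u)$, where $\Delta$ is the Laplacian. Therefore
$$G(2\alpha c)\le\mathbb E\,\Phi(c+\sqrt D\,\xi)+\frac{\alpha^2}2\Big(D^2\|c\|^2+D(1-D)^2k+Dk\Big), \tag{8}$$
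where
$$\Phi(u)=G(u)+\alpha D\big(u\cdot\nabla G(u)-\Delta G(u)\big).$$
By Stein's lemma again, $\int\Phi\varphi_1=\int G\varphi_1$. Since $\alpha D\le1$, we have $|\Phi|\le2w$, where $w(u)=\|u\|^2+k$. When $\|c\|^2=(1-D)k$, the last term of (8) equals $\frac k2\cdot\frac D{2-D}$.

Put $p(u)=\frac1M\sum_j\varphi_{\sqrt D}(u-c_j)$. Averaging (8) over the $c_j$, we see that it suffices to find points with
$$\int w\,|p-\varphi_1|+\Big|\frac1M\sum_j\|c_j\|^2-(1-D)k\Big|=o(k). \tag{9}$$
This condition does not involve $G$.

*Step 2: soft covering.* Draw the $c_j$ independently from $\mathcal N(0,(1-D)I_k)$, and let $c$ have the same law. The second term of (9) has mean at most $\sqrt{2k}$.

Let $r(c,u)=\varphi_{\sqrt D}(u-c)/\varphi_1(u)$, so that $\mathbb E_c\,r(c,u)=1$ for each $u$. Split $r$ according to whether it exceeds $\Lambda=2^{k(R+\varepsilon/2)}$. The lower part has variance at most $\Lambda$, so
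$$\mathbb E\,\Big|\frac{p(u)}{\varphi_1(u)}-1\Big|\le\sqrt{\Lambda/M}+2\,\mathbb E_c\big[r\,\mathbf 1_{r>\Lambda}\big].$$
Integrating against $w\varphi_1$ gives
$$\mathbb E\int w\,|p-\varphi_1|\le2k\sqrt{\Lambda/M}+2\,\mathbb E\big[w(u)\mathbf 1_{r(c,u)>\Lambda}\big],$$
where $u=c+\sqrt D\,\xi$ in the last expectation.

We have $\Lambda/M\to0$. Both $u$ and $\xi$ are standard Gaussian, and
$$\ln r(c,u)=kR\ln2+\tfrac12\big(\|u\|^2-\|\xi\|^2\big).$$
So $\Pr(r>\Lambda)\to0$ by the law of large numbers. As $\mathbb Ew(u)^2\le6k^2$, Cauchy–Schwarz makes the last expectation $o(k)$. The left side of (9) thus has mean $o(k)$, and some choice of the $c_j$ satisfies (9). ∎

### C.2 Proof of Theorem 3.2

The value $D=4\lambda/(1+2\lambda)=2^{-2R_\infty}$ solves $D/(2-D)=2\lambda$. Apply Lemma C.1 with a slightly smaller $D$ and a small tolerance. We obtain constants $k,\ell$ and $\lambda'<\lambda$, and a list $\mathcal C$ with error at most $\lambda'k$ and $\ell/k\le(1+\varepsilon/2)R_\infty$.

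Divide the coordinates into $\lfloor d/k\rfloor$ blocks and a remainder. Suppose the coordinates in a set $S$ have been fixed to $b_S$. The conditional expectation $\mathbb Eg(b_S,x_{S^c})$ is available from one value query, with $W$ the projection onto $S^c$. As a function of the next block to be fixed, it is $1$-smooth. Hence fixing $j$ further blocks independently and uniformly from $\mathcal C$ raises it by at most $j\lambda'k$ on average.

Use the random bits to fix $\lfloor s/\ell\rfloor$ blocks in this way. In each round, query every assignment of the next $j=\lfloor(\log N)/\ell\rfloor$ blocks and keep the one with the smallest answer. This costs at most $j\lambda'k+2\tau_0$. Whenever fewer blocks remain, fix only those and stop. All blocks are reached, because for large $N_0$ and $d_0$,
$$\Big\lfloor\frac s\ell\Big\rfloor+T\Big\lfloor\frac{\log N}\ell\Big\rfloor\ge\Big(1-\frac\ell{\log N_0}\Big)\frac{(1+\varepsilon)dR_\infty}\ell-1\ge\frac dk.$$
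Set the remaining coordinates to zero, at a cost of at most $k/2$. At most $d$ rounds are used, so the total cost is at most $\lambda'd+2\tau_0d+k/2$. This is at most $\lambda d$ for small $\tau_0$ and large $d$. ∎

## D Proof of Theorem 4.2

Let $C_1=(3+\sigma^2+\lambda)/\lambda$ and $0<c<1$. Call an output *compressible* if $\|W\|_F^2\le C_1d$ and a best rank-$\lfloor cd\rfloor$ approximation $W'$ satisfies $\|W-W'\|_F^2\le cd$.

For a compressible output, take a $\sqrt{cd}$-net of the ball of radius $\sqrt{C_1d/c}$ in the column space of $W'$, and let $A$ be its translate by $b$. By the volume bound, we can arrange
$$|A|\le m:=\big\lfloor(1+2\sqrt{C_1}/c)^{cd}\big\rfloor.$$
For other outputs let $A=\emptyset$. Apply Lemma B.5 to this map from answers to sets, and let $g$ be the resulting function. For large $d$, its oscillation is at most $H+2\eta\le(2+\sigma^2)d$.

If the output on $g$ has $\|W\|_F^2>C_1d$, then $f(W,b)-f(I,0)\ge d$, and the first alternative holds. Any other output that is not compressible satisfies the second alternative.

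Suppose the output is compressible. Since $\|W'\|_F\le\|W\|_F$, Markov's inequality places $W'x$ in the ball with probability at least $1-c$. On that event,
$$\tfrac12\operatorname{dist}(Wx+b,B)^2\le cd+\|(W-W')x\|^2.$$
So the minimum in (4), at $y=Wx+b$, has mean at most $2cd+cH$. With $M=mQ^T$, (4) and (5) give
$$\frac{\mathbb Eg(Wx+b)-\mathbb Eg(x)}{\beta d}\ge\frac{1+\sigma^2}2\cdot\frac{D_M}{2-D_M}-\frac{\sigma^2}2-c(3+\sigma^2)-\frac{2\eta}d.$$
For large $d$ we have $Q\le(Nd)^5$, and hence $\frac1d\log M\le c\log(1+2\sqrt{C_1}/c)+5c$. Taking $c$ small and then $d$ large makes $D_M$ arbitrarily close to $1$, and the right side arbitrarily close to $\frac12$. Since $\lambda<\frac12$, we may choose $c$ so that
$$f(W,b)-f(I,0)\ge\mathbb Eg(Wx+b)-\mathbb Eg(x)-\lambda d\ge cd.\qquad∎$$

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

As before, we may assume $T\le d$. By (7), kernels of order at most two have $L^1$ norm at most $\Gamma=2(1+K^2)$. Put
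$$Q=\Big\lceil\frac{dN\Gamma H^2}{\tau\eta}\Big\rceil\le\frac{3Nd^4(K+1/K)^4}\tau,\qquad m_t=2^sQ^{T-t}.$$

Simulate the algorithm on all $2^s$ seeds together, starting from $B_0=\emptyset$. In round $t$, let
$$\mu_t=\frac1{2^sN\Gamma}\sum_{\text{seeds}}\ \sum_{q\text{ asked in round }t}|q|,$$
which has mass at most one. Obtain $B_t$ from $B_{t-1}$ by Lemma B.3 with $\mu_t,m_t,Q$, and answer each query with $\int z_{B_t}q$. At the end, let $B$ consist of $B_T$ and all the outputs, and let $g=g_{B,0}$. As in Lemma B.5, $|B\setminus B_t|\le m_t$ and $|B|\le2^sQ^T$.

Compare the simulated answers with the true answers for $g$. The sum of their absolute errors along a run, averaged over seeds, is at most
$$N\Gamma\sum_t\int|z_B-z_{B_t}|\,\mu_t\le\frac{TN\Gamma H}Q\le\frac{\tau\eta}H.$$
By Markov's inequality, all but an $\eta/H$ fraction of the seeds receive only answers with error at most $\tau$.

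Consider the oracle that in round $t$ returns $\int z_{B_t}q$ if this is within $\tau$ of the truth, and returns the truth otherwise. It is $\tau$-accurate. The seeds above follow their simulated runs and output points of $B$, where $g\ge-\beta\sigma^2d/2$ by (4). For the other seeds we use $g\ge-\beta H$. Therefore
$$f(I,0)\ge\mathbb E\,g(\hat b)\ge-\beta\big(\tfrac12\sigma^2d+\eta\big),$$
and (6) with $M=2^sQ^T$ completes the proof. ∎

### E.2 Proof of Theorem 5.2

*Lower bound.* Let $L'=(\lambda K^2)^{1/3}$. For large $d$ we have $2\lambda<L'\le L$, so Theorem 3.1 applies to the subclass $\mathcal G(L',K)$. Its rate is
$$\frac12\log\Big(1+\frac{L'-2\lambda}{6\lambda}\Big)=\frac13\log d-O(1),$$
and $K^2/L'^2=O(d^{2/3})$. Hence $T^*\,(a+\frac{14}3+o(1))\ge(\frac13-o(1))\,d$, which gives $T^*\ge d/(3a+15)$ for large $d$.

*Upper bound.* Let $h=(\lambda/K)^{1/3}$ and $\xi\sim\mathcal N(0,1)$. Choose $r=O(\sqrt{\log d})$ with $\mathbb E[|\xi|^3\mathbf 1_{|\xi|>r}]\le h^3$. Partition $[-r,r]$ into $O(r/h)$ intervals of length at most $h$, and treat its complement as one more cell. Let $c(t)$ be the left endpoint of the interval containing $t$, with $c(t)=0$ on the last cell.

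The mean of an integrable random vector in $\mathbb R^3$ is a convex combination of at most four of its values (the Richter–Carathéodory theorem). On each cell, we can therefore replace the Gaussian measure by at most four atoms in that cell, preserving its mass and the integrals of $t$, $t^2$ and $|t-c(t)|^3$. This gives a probability measure $\nu$ with $n=O(d^{1/3}\sqrt{\log d})$ atoms.

If $G''$ is $K$-Lipschitz, a second-order expansion at $c(t)$ on each cell gives
$$\Big|\int G\,d\nu-\mathbb EG(\xi)\Big|\le\frac K3\,\mathbb E|\xi-c(\xi)|^3\le\frac{2K}3h^3\le\lambda.$$
Thus drawing one coordinate from $\nu$ raises the conditional expectation of $g$ by at most $\lambda$ on average. For large $d$ we have $n^{3a-1}\le d^a$. One round can then try all assignments of atoms to $3a-1$ coordinates and keep the best. After $\lceil d/(3a-1)\rceil$ rounds every coordinate is fixed, at a total cost of at most $\lambda d$. ∎
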